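# INTEGER MULTIFLOW MAXIMIZATION BEYOND TWO-COVERED DEMAND GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karzanov and Lomonosov determined the maximum number of edge-disjoint paths joining the ends of demand edges when the supply graph is inner Eulerian and the demand graph is bistable. Later work solved the problem for two-covered demand graphs and for $K_2+K_r$. We treat a class that properly contains all of these. It consists of the demand graphs that satisfy Karzanov's condition on maximal stable sets and in which any two terminals lying in three or more maximal stable sets are adjacent or twins. For this class and inner Eulerian supply graphs, we reduce the problem to matching in a linear matroid over a field of rational functions. This yields a min-max formula with a linear-algebraic dual and a randomized polynomial-time algorithm. We obtain deterministic polynomial time for each fixed demand graph in the class, and for $K_2+K_r$ with $r$ part of the input.

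Karzanov's condition alone does not suffice: the problem is NP-complete for Eulerian supply graphs when the demand graph consists of two triangles joined by an edge.

**Key words.** multiflow, edge-disjoint paths, locking, matroid matching, partitioned matrix

**AMS subject classifications.** 05C38, 05B35, 90C27, 68Q25

## 1. Introduction

Let $G=(V,E)$ be a loopless undirected *supply graph*, possibly with parallel edges, and let $H=(T,F)$ be a simple *demand graph* on a set $T\subseteq V$ of *terminals*. A *$T$-path* joins two distinct terminals, and it is *admissible* if they are adjacent in $H$. The *maximization problem* asks for the largest number $\mu=\mu(G,H)$ of edge-disjoint admissible paths. We write $\mu^*$ for the optimum of its fractional relaxation. The nodes of $V-T$ are *inner*, and $(G,T)$ is *inner Eulerian* if they all have even degree.

A demand graph is *bistable* if its maximal stable sets can be divided into two families of disjoint sets. Karzanov and Lomonosov [11] found a min-max formula for bistable $H$ and inner Eulerian $(G,T)$. Frank, Karzanov, and Sebő [3] derived it from the locking theorem and polymatroid intersection.

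Two further cases of the inner Eulerian problem were settled afterwards. Ilani, Korach, and Lomonosov [7] used $b$-matchings to handle *two-covered* demand graphs, in which every terminal lies in at most two maximal stable sets. Lomonosov [13] proved a min-max theorem for the disjoint union $K_2+K_r$. His proof is nonconstructive, and he left the algorithmic question open. All these graphs satisfy the following condition of Karzanov [9]:

(K) *Any three distinct, pairwise intersecting maximal stable sets $A,B,C$ satisfy $A\cap B=A\cap C=B\cap C$.*

Ilani and Barsky observed that the problem is NP-hard when (K) fails (see [18]), so attention has centered on the graphs satisfying (K). Vanetik [19] gave a co-NP characterization for a subclass of the corresponding networks. Hirai [5] proved that under (K) the fractional problem has optimal solutions with bounded denominators, and a proof by Li and Liu of Karzanov's half-integrality conjecture is reported in [14]. These fractional results do not determine $\mu$.

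Call a terminal *heavy* if it lies in at least three maximal stable sets. Two terminals are *twins* if they lie in the same maximal stable sets. We call $H$ *tame* if it satisfies (K) and any two heavy terminals are adjacent or twins.

Two-covered graphs are tame, since they have no heavy terminals and no three pairwise intersecting maximal stable sets [3, section 6]. The complement of a triangle-free graph with no two adjacent nodes of degree at least three is also tame. This includes $K_2+K_r$, and the complement of any graph obtained from a loopless multigraph by subdividing every edge. Joins of tame graphs are tame.

Our main result, Theorem 4.4, is a min-max formula for $\mu(G,H)$ for every tame $H$ and inner Eulerian $(G,T)$. The proof keeps the plan of [3]. We lock certain groups of stable sets in place of single sets, and we replace polymatroid intersection by Lovász's matroid matching theorem. A rank formula of Iwata and Murota connects the two steps.

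Section 5 gives a randomized polynomial-time algorithm for this case. It also gives a deterministic one for each fixed tame $H$ and for all the graphs $K_2+K_r$, which answers Lomonosov's question. Section 6 exhibits a six-node demand graph that satisfies (K) and makes the problem NP-complete.

The gain in generality has a price. Our dual objects are subspaces over a field of rational functions, not cuts. For a general tame $H$ given in the input, we obtain neither a deterministic polynomial-time algorithm nor a deterministically checkable certificate of optimality. In the two-covered case, [7] provides both.

We write $d(v)$ for the degree of $v$ in $G$, and $m(X)=\sum_{t\in X}m(t)$ for a vector $m$. For subspaces $X,Y$ of a vector space put
$$\delta(X,Y):=\dim X+\dim Y-2\dim(X\cap Y).$$
This is a metric, and on the subspaces of a two-dimensional space it is at most 2.

## 2. The locking problem for pencils

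In sections 2–5 the demand graph $H$ is tame. Let $\mathcal A$ consist of its maximal stable sets together with a new member $\{t\}$ for each terminal $t$ that lies in only one of them. (Thus a singleton may occur twice.)

The members containing a given heavy terminal form a *pencil*. By tameness, two such pencils are equal or disjoint. Every remaining member forms a pencil by itself. By (K), a terminal lying in two members of a pencil lies in all of them. Hence a heavy terminal lies precisely in the members of one pencil, while any other terminal lies in exactly two members, which belong to different pencils.

For a pencil $\Pi=\{A\}$ let $U_\Pi=U_A=\mathbf Q$. For a larger pencil let $U_\Pi=\mathbf Q^2$, and choose distinct one-dimensional subspaces $U_A\subset U_\Pi$ for $A\in\Pi$. For $t\in T$ define
$$L_\Pi(t):=\sum(U_A: t\in A\in\Pi),\qquad L(t):=\bigoplus_\Pi L_\Pi(t)\ \subseteq\ \bigoplus_\Pi U_\Pi .$$
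Then $\dim L(t)=2$, and $U_A\subseteq L(t)$ if and only if $t\in A$. Put
$$\delta_\Pi(s,t):=\delta(L_\Pi(s),L_\Pi(t)),\qquad w(s,t):=\sum_\Pi\delta_\Pi(s,t)=\delta(L(s),L(t)).$$
Up to scaling, $w$ is the metric of the "weak problem" used in earlier work on (K); see [18].

LEMMA 2.1. (a) *If $st\in F$, then $L(s)\cap L(t)=0$ and $w(s,t)=4$. Otherwise $w(s,t)\le 2$.*

(b) *If $\delta_\Pi(s,t)=2$ for some pencil $\Pi$, then $st\in F$.*

*Proof.* The subspaces $L(s)$ and $L(t)$ meet nontrivially exactly when both include some $U_A$, that is, when $st\notin F$. This gives (a).

For (b), there are two cases up to symmetry. If $\dim L_\Pi(s)=2$ and $L_\Pi(t)=0$, then no member containing $s$ contains $t$. Otherwise $s\in A-B$ and $t\in B-A$ for some $A,B\in\Pi$. A maximal stable set containing $s$ and $t$ would then violate (K) together with $A$ and $B$. □

A *$\Pi$-potential* $\rho$ assigns a subspace of $U_\Pi$ to each node of $G$. The *$\rho$-length* of an edge $uv$ is $\delta(\rho(u),\rho(v))$, and $\operatorname{cost}(\rho)$ is the total length of the edges. When edges have capacities, we multiply each length by the capacity. We call $\rho$ *pinned* if $\rho(t)=L_\Pi(t)$ for all $t\in T$. Let $\lambda_\Pi(G)$ be the least cost of a pinned $\Pi$-potential. For $\Pi=\{A\}$ this is the least size of a cut separating $A$ from $T-A$.

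In this section a *multiflow* is a finite family of walks between terminals, with positive coefficients, that respects the capacities. Its *$\Pi$-weight* is the sum, with these coefficients, of $\delta_\Pi(s,t)$ over the end pairs $s,t$ of the walks. Its *weight* is defined in the same way from $w$. Let $W(G)$ be the maximum weight. For every pinned $\Pi$-potential $\rho$,
$$\Pi\text{-weight}\ \le\ \text{total }\rho\text{-length of the walks, with coefficients}\ \le\ \operatorname{cost}(\rho). \tag{2.1}$$

A *frame* is a connected bipartite graph that has no isometric circuit of length at least six and whose edges can be oriented so that opposite edges of each 4-circuit run in opposite senses around it.

THEOREM 2.2 (Karzanov [10]). *Let $\Gamma$ be a frame with distance function $d_\Gamma$. Let $\ell$ be a semimetric on a finite set $X\supseteq V(\Gamma)$ that extends $d_\Gamma$, and let $c$ be a nonnegative rational function on the pairs of $X$. Then some map $\rho:X\to V(\Gamma)$ fixes $V(\Gamma)$ pointwise and satisfies $\sum c(xy)\,d_\Gamma(\rho(x),\rho(y))\le\sum c(xy)\,\ell(x,y)$.*

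LEMMA 2.3. *For any nonnegative rational capacities, $W(G)=\sum_\Pi\lambda_\Pi(G)$.*

*Proof.* The inequality $\le$ follows from (2.1). For the converse, let $\Gamma$ have as its nodes the subspaces $0$, $U_A$ $(A\in\mathcal A)$, and $L(t)$ $(t\in T)$. Join two of them if one has codimension one in the other. The nodes are closed under intersection, so $d_\Gamma=\delta$.

We check that $\Gamma$ is a frame. It is connected and bipartite. Every 4-circuit has the form $0,U_A,L(t),U_B$, so we may orient the edges by increasing dimension. An isometric circuit of length at least six avoids $0$, since every node is within distance two of $0$. Its length is exactly six, since any two nodes $U_A$ are within distance two. So it has the form $U_A,L(c),U_B,L(a),U_C,L(b)$. Here $A,B,C$ are pairwise intersecting maximal stable sets. By (K) we have $a\in A$, whence $L(a)=U_A+U_B=L(c)$, a contradiction.

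Regard $G$ as complete, with capacity zero on missing edges. Linear programming duality gives edge lengths of total cost $W(G)$ under which any two terminals $s,t$ are at distance at least $w(s,t)$. Glue $G$ to $\Gamma$ by identifying each $t$ with $L(t)$. The shortest-path distances of the result extend $d_\Gamma$. By Theorem 2.2 there is a map $\rho:V\to V(\Gamma)$ with $\rho(t)=L(t)$ and total cost at most $W(G)$. The maps $v\mapsto\rho(v)\cap U_\Pi$ are pinned potentials whose costs add up to this total. □

The next theorem is the integer version. For a single pencil it goes back to Karzanov and Manoussakis [12], whose idea of fractional splitting we use. It is close to Hirai's integrality criterion for sparse complexes [5], and we do not claim it as new. We give a direct proof of the form needed here.

THEOREM 2.4. *Let $H$ be tame and $(G,T)$ inner Eulerian. Then some family of edge-disjoint $T$-paths has $\Pi$-weight $\lambda_\Pi(G)$ for every pencil $\Pi$.*

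*Proof.* By (2.1) and Lemma 2.3, it suffices to find edge-disjoint $T$-paths of total weight at least $W(G)$.

We may assume that inner nodes have degree at most four. Indeed, let an inner node $v$ have edges $e_1,\dots,e_n$ with $n\ge6$. Replace $v$ by nodes $v_{ij}=v_{ji}$ $(i\ne j)$. Prolong each $e_i$ by new edges to a strand through all the nodes $v_{ij}$, $j\ne i$. Join the last nodes of the strands in pairs, omitting loops. The new nodes have degree two or four. A path through $e_i$ and $e_j$ can follow their strands to $v_{ij}$, so $W$ does not decrease. Conversely, contraction turns edge-disjoint paths of the new graph into edge-disjoint walks of the old one with the same ends.

We now use induction on the number of inner nodes. If there are none, the edges themselves form the required family. An inner node of degree zero or two can be deleted or suppressed. So let $v$ be an inner node with edges $vu_1,\dots,vu_4$. Write $\lambda_\Pi=\lambda_\Pi(G)$.

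For $k=1,2,3$, *pairing $k$* divides $\{1,2,3,4\}$ into $\{k,4\}$ and its complement. Let $G_k$ arise from $G-v$ by adding the two edges $u_iu_j$ of pairing $k$. For rational $\alpha=(\alpha_1,\alpha_2,\alpha_3)\ge0$ with sum one, let $G_\alpha$ arise from $G-v$ by adding all six such edges, those of pairing $k$ with capacity $\alpha_k$. The triangle inequality gives $\lambda_\Pi(G_\alpha)\le\lambda_\Pi$.

Call $\alpha$ *good* if $W(G_\alpha)=W(G)$. If a unit vector is good, we finish by applying induction to the corresponding $G_k$ with its loops removed. Suppose that no unit vector is good.

CLAIM 1. *Some $\alpha$ is good.*

*Proof.* Consider the semimetrics $\ell\le4$ on $V-v$ with $\ell\ge w$ on pairs of terminals. Let $\ell(G_k)$ be the total length of the edges of $G_k$. By duality, $W(G_\alpha)=\min_\ell\sum_k\alpha_k\ell(G_k)$. By the minimax theorem it suffices to prove $\max_k\ell(G_k)\ge W(G)$ for each $\ell$.

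Choose $r_1,\dots,r_4\ge0$ with $r_i+r_j\ge\ell(u_i,u_j)$ and with least sum. This sum is the largest weight of a fractional matching of $K_4$ with weights $\ell(u_i,u_j)$. The maximum is attained by a matching or by a triangle with coefficients $1/2$. By the triangle inequality, the latter weighs at most the average of the three perfect matchings. So $\sum r_i$ is the weight of a perfect matching. Giving $vu_i$ the length $r_i$ yields a dual solution for $G$ of value $\max_k\ell(G_k)$. □

CLAIM 2. *There are $c_1,c_2,c_3\in\{0,1/2\}$ such that $\alpha$ is good if and only if $\alpha_k\le c_k$ for all $k$. If $c_k=1/2$, there are a pencil $\Pi_k$ and a pinned $\Pi_k$-potential $\rho_k$ on $V-v$ with the following properties. Its cost in $G-v$ is $\lambda_{\Pi_k}-2$, it is constant on each pair of pairing $k$, and these two values are at distance 2.*

*Proof.* For a pinned $\Pi$-potential $\rho$ on $V-v$, write its cost in $G_k$ as $\lambda_\Pi+2g_k$. Each $g_k$ is an integer, because every pinned potential in $G$ or $G_k$ has cost congruent to $\sum_t d(t)\dim L_\Pi(t)$ modulo 2. By Lemma 2.3, $\alpha$ is good exactly when $\sum\alpha_kg_k\ge0$ for all $\Pi$ and $\rho$.

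Consider a vector $g$ with a negative entry. By Claim 1 it also has a nonnegative entry. Let $\sigma_k\in\{0,\dots,4\}$ be the total $\rho$-length of the two edges of pairing $k$.

If the $\sigma_k$ differ by at most 2, then $g\in\{-1,0\}^3$, and the constraint says that certain $\alpha_k$ vanish. Otherwise some $\sigma_k$ is 0. Then $\rho$ is constant on both pairs of pairing $k$, so the other two sums are equal, and both are 4. With $g_k$ listed first, $g$ is $(-2,0,0)$ or $(-1,1,1)$. These constraints say $\alpha_k=0$ and $\alpha_k\le1/2$, respectively. Every $\alpha_k$ is constrained, since no unit vector is good. □

Below, $G'$ is either some $G_\alpha$ or the graph $G^\triangle$ obtained from $G-v$ by adding the triangle $u_1u_2u_3$ with capacities $1/2$. Call a multiflow in $G'$ *optimal* if its weight is $W(G)$. Such a multiflow lifts to $G$, so its $\Pi$-weight is $\lambda_\Pi$ for every $\Pi$. Call a pinned $\Pi$-potential $\rho$ *sharp* in $G'$ if its cost there is $\lambda_\Pi$. For an optimal multiflow and a sharp $\rho$, equality holds in (2.1). Hence:

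(2.2) Every edge of positive length is saturated, and every walk has length at most 2. If a walk uses an edge $ab$ of length 2, then its end $s$ on the side of $a$ has $L_\Pi(s)=\rho(a)$, and likewise for $b$.

Suppose two edges $ab$ and $a'b'$ of length 2 have $\rho(a)=\rho(a')$ and $\rho(b)=\rho(b')$. Cut the walks through them into halves. By (2.2) and Lemma 2.1, the terminal of any half at $a$ or $a'$ is adjacent in $H$ to the terminal of any half at $b$ or $b'$. So we may *recombine* these halves without changing the weight.

By Claims 1 and 2 we may assume $c_2=c_3=1/2$. Let $\alpha=(0,\frac12,\frac12)$, and let $f$ be an optimal multiflow in $G_\alpha$ consisting of paths. Both $\rho_2$ and $\rho_3$ are sharp in $G_\alpha$. They show that the $u_i$ are distinct, so the added edges of positive capacity form a circuit $C=u_1u_2u_4u_3$. By (2.2), all edges of $C$ are saturated, and no path uses two opposite ones.

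Using $\rho_3$, recombine the halves at $u_1u_3$ and $u_2u_4$ along the edges $u_1u_4$ and $u_2u_3$. This gives an optimal multiflow $f'$ in $G_{\alpha'}$, where $\alpha'=(\frac12,0,\frac12)$. Therefore $c_1=1/2$, and $\rho_1$ is sharp in $G_{\alpha'}$.

Call a path of $f$ *pure* if it uses exactly one edge of $C$.

CLAIM 3. *Two opposite edges of $C$ cannot both carry pure paths.*

*Proof.* By symmetry, suppose that $u_1u_2$ and $u_3u_4$ do. Take one pure path through each, and let $y_i$ be the end on the side of $u_i$. Both paths also belong to $f'$. By (2.2) for $f'$ and $\rho_1$, and by Lemma 2.1(b), we have $y_1y_3,y_2y_4\in F$. By (2.2) for $f$ and $\rho_2$,
$$L_{\Pi_2}(y_1)=L_{\Pi_2}(y_3)=\rho_2(u_1),\qquad L_{\Pi_2}(y_2)=L_{\Pi_2}(y_4)=\rho_2(u_2).$$
Lemma 2.1(a) gives $\rho_2(u_1)=\rho_2(u_2)=0$, although these values are at distance 2. □

After a permutation of the indices that preserves each pairing, we may assume that neither $u_2u_4$ nor $u_3u_4$ carries a pure path. Let $p$ be the total coefficient of the pure paths.

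A path that uses two edges of $C$ uses them consecutively, and $\rho_1$ has the same value at both ends of this two-edge segment. Estimating the $\Pi_1$-weight of $f$ with such segments skipped gives $\lambda_{\Pi_1}\le(\lambda_{\Pi_1}-2)+2p$. Hence $p\ge1$. So pure paths fill $u_1u_2$ and $u_1u_3$, and all other paths using edges of $C$ run along $u_2u_4u_3$.

Replace that segment by an edge $u_2u_3$. Now $f$ is optimal in $G^\triangle$, where $\rho_1,\rho_2,\rho_3$ are all sharp. This situation is symmetric in the indices $1,2,3$.

Take a path through $u_1u_2$, with ends $y_1,y_2$ on the respective sides. Then $y_1y_2\in F$. Using $\rho_1$, we can recombine halves so that $y_1$ becomes the end on the side of $u_1$ of a walk through $u_1u_3$. Hence $L_{\Pi_3}(y_1)=\rho_3(u_1)$. Symmetrically, $L_{\Pi_3}(y_2)=\rho_3(u_2)=\rho_3(u_1)$, so this subspace is $0$.

It follows by symmetry that $\rho_k(u_k)=\rho_k(u_4)$ has dimension 2 for each $k$, and that $\rho_k$ vanishes at the other two nodes $u_i$. Also $L_{\Pi_1}(y_1)=\rho_1(u_1)\neq0$, while $L_{\Pi_3}(y_1)=0$. Thus $\Pi_1\ne\Pi_3$, and by symmetry the three pencils are distinct.

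Let $R$ be the set of nodes of $G-v$ at which all three potentials have dimension 2. It contains $u_4$, none of $u_1,u_2,u_3$, and no terminal. An even number of edges of $G$ therefore leave $R$. One of them is $vu_4$, so another lies in $G-v$. That edge has positive length under some $\rho_k$ and is saturated. Hence some path of $f$ meets $R$. If its ends are $s$ and $t$, then (2.2) gives
$$(2-\dim L_{\Pi_k}(s))+(2-\dim L_{\Pi_k}(t))\le2\qquad(k=1,2,3).$$
Summing yields $\dim L(s)+\dim L(t)\ge6$, a contradiction. □

## 3. Paths and terminal vectors

Call a $\Pi$-potential $\rho$ *bounded* if $\rho(t)\subseteq L_\Pi(t)$ for all $t\in T$. A vector $m\in\mathbf Z^T$ is *light* if $m(t)\equiv d(t)\pmod2$ for all $t$ and
$$\sum_{t\in T}m(t)\dim\rho(t)\le\operatorname{cost}(\rho) \tag{3.1}$$
for every pencil $\Pi$ and every bounded $\Pi$-potential $\rho$. Negative entries are allowed.

THEOREM 3.1. *If $H$ is tame and $(G,T)$ is inner Eulerian, then*
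$$\mu(G,H)=\max\{m(T)/2: m\text{ is light}\}.$$
*The maximum is attained by a vector with $|m(t)|\le d(t)$ for all $t$.*

*Proof.* Take $\mu$ edge-disjoint admissible paths. The unused edges have even degree at every inner node, so they decompose into circuits and $T$-paths. Let each of the $\mu$ paths contribute $+1$ to both ends. Let each leftover path contribute $+1$ to one end and $-1$ to the other. The resulting vector $m$ has the required parities, $|m(t)|\le d(t)$, and $m(T)=2\mu$.

Let $\rho$ be bounded. By Lemma 2.1(a), an admissible path from $s$ to $t$ has $\rho$-length at least $\dim\rho(s)+\dim\rho(t)$. Any path from $s$ to $t$ has length at least $\dim\rho(s)-\dim\rho(t)$. Summing over the paths gives (3.1).

Conversely, let $m$ be light, and put $M:=2\sum_t|m(t)|$. Form $G^+$ from $G$ by adding a new terminal $t'$ for each $t\in T$, and one further terminal $t_0$. Join each $t$ to $t'$ by $m(t)+M$ edges and to $t_0$ by $M$ edges. All nodes of $V$ are now inner, and they have even degree.

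As demand graph take the copy of $H$ on the terminals $t'$, with $t_0$ adjacent to all of them. It is tame. Its pencils include the *old* pencils of $H$, and $L_\Pi(t_0)=0$ for each old $\Pi$.

Consider a pinned potential of $G^+$ for an old pencil $\Pi$, and let $\rho$ be its restriction to $V$. Put $\varepsilon(t):=\dim\rho(t)-\dim(\rho(t)\cap L_\Pi(t))$. Its cost equals
$$\sum_t(m(t)+M)\dim L_\Pi(t)+\Big[\operatorname{cost}(\rho)-\sum_tm(t)\dim\rho(t)+2\sum_t(m(t)+M)\varepsilon(t)\Big].$$
The bracket is nonnegative: by (3.1) if $\varepsilon=0$, and by the choice of $M$ otherwise. With $N:=m(T)+M|T|$, the sum of $\lambda_\Pi(G^+)$ over the old pencils is therefore at least $2N$.

Take the paths provided by Theorem 2.4, and cut in two any path that passes through $t_0$. This decreases no $\Pi$-weight. Suppose that $c$ of the paths end at $t_0$, and that of the others $a$ are admissible and $b$ are not. Summing the weights for the old pencils, and then counting edges at the terminals, we obtain
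$$4a+2b+2c\ge2N,\qquad 2a+2b+c\le N,\qquad c\le M|T|.$$
Hence $2a\ge N-c\ge m(T)$. Removing the end edges of the $a$ admissible paths gives edge-disjoint admissible paths in $G$. □

## 4. Maximization

We use two published min-max theorems.

THEOREM 4.1 (Iwata and Murota [8]). *Let $\varphi_{ij}:C_j\to R_i$ be linear maps between rational vector spaces of dimension at most two, and let the $z_{ij}$ be distinct indeterminates. The rank of the block matrix $(z_{ij}\varphi_{ij})$ over $\mathbf Q(z)$ is the minimum, over all subspaces $X_j\subseteq C_j$, of*
$$\sum_j(\dim C_j-\dim X_j)+\sum_i\dim\Big(\sum_j\varphi_{ij}X_j\Big).$$

Let $\mathcal L$ be a finite family of subspaces of dimension at most two in a vector space $Z$. A *matching* is a subfamily whose span has dimension twice its cardinality. We denote spans by angle brackets.

THEOREM 4.2 (Lovász [15]). *The largest size of a matching in $\mathcal L$ is the minimum of*
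$$\dim K+\sum_j\Big\lfloor\frac{\dim(K+\langle\mathcal L_j\rangle)-\dim K}{2}\Big\rfloor$$
*over all subspaces $K\subseteq Z$ and all partitions $\{\mathcal L_j\}$ of $\mathcal L$.*

Let $(G,T)$ be inner Eulerian. Put $b(v):=d(v)/2$ for inner nodes and $b(t):=d(t)$ for terminals. For a pencil $\Pi$, put $S_v:=U_\Pi$ for inner nodes and $S_t:=L_\Pi(t)$ for terminals. Define a block matrix $B_\Pi$ as follows.

- Each node $v$ has $b(v)$ row blocks, each a copy of $S_v$.
- Each edge $uv$ has one column block, a copy of $S_u\cap S_v$. This block is *attached* to $u$ and $v$.
- Each terminal $t$ has $d(t)$ numbered column blocks, each a copy of $S_t$. These are *attached* to $t$.
- Where a column block attached to $v$ meets a row block of $v$, the entry is the inclusion map multiplied by a new indeterminate. All other entries are zero.

Let $B$ be the block-diagonal sum of the matrices $B_\Pi$. The columns arising from edges are its *edge columns*. For $1\le i\le d(t)$, the $i$th column blocks of $t$ in all the pencils contain $\dim L(t)=2$ columns altogether. We call these two columns a *pair at $t$*.

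LEMMA 4.3. *Let $x\in\mathbf Z^T$ satisfy $0\le x(t)\le d(t)$. The edge columns, together with any $x(t)$ pairs at each $t$, are linearly independent if and only if the vector $m(t):=2x(t)-d(t)$ is light.*

*Proof.* We have
$$\operatorname{cost}(\rho)=\sum_vd(v)\dim\rho(v)-2\sum_{uv\in E}\dim(\rho(u)\cap\rho(v)).$$
So (3.1) is equivalent to
$$\sum_{t\in T}x(t)\dim\rho(t)+\sum_{uv\in E}\dim(\rho(u)\cap\rho(v))\le\sum_{v\in V}b(v)\dim\rho(v). \tag{4.1}$$
By Theorem 4.1, the chosen columns of $B_\Pi$ are independent exactly when
$$\sum_j\dim X_j\le\sum_i\dim\Big(\sum_j\varphi_{ij}X_j\Big) \tag{4.2}$$
for all subspaces $X_j$ of the chosen column blocks.

Given the $X_j$, let $\rho(v)$ be the sum of those attached to $v$. This potential is bounded. The right sides of (4.1) and (4.2) then agree, and the left side of (4.2) is at most that of (4.1). Thus (4.1) implies (4.2).

Conversely, let $\rho$ be bounded. Take $X_j=\rho(u)\cap\rho(v)$ in the block of an edge $uv$, and $X_j=\rho(t)$ in each chosen block of a terminal $t$. Then (4.2) implies (4.1). □

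Let $Z$ be the column space of $B$ over $\mathbf Q(z)$, modulo the span of the edge columns. Let $\mathcal L$ be the family of subspaces of $Z$ spanned by the individual pairs. It has $\sum_td(t)$ members.

THEOREM 4.4. *If $H$ is tame and $(G,T)$ is inner Eulerian, then the largest size of a matching in $\mathcal L$ is $\mu(G,H)+\frac12\sum_td(t)$. Consequently*
$$\mu(G,H)=\min\left(\dim K+\sum_j\Big\lfloor\frac{\dim(K+\langle\mathcal L_j\rangle)-\dim K}{2}\Big\rfloor\right)-\frac12\sum_{t\in T}d(t),$$
*where $K$ ranges over the subspaces of $Z$ and $\{\mathcal L_j\}$ over the partitions of $\mathcal L$.*

*Proof.* Theorem 3.1 provides a light vector with $|m(t)|\le d(t)$, so the edge columns are independent by Lemma 4.3. A family of $x(t)$ pairs at each $t$ is therefore a matching exactly when $2x-d$ is light. By Theorem 3.1, the largest value of $x(T)$ is $\mu+\frac12\sum_td(t)$. Now apply Theorem 4.2. □

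The following parameter measures how far this matching problem is from matroid intersection. Consider sets $T_0\subseteq T$ that contain all heavy terminals and admit a 2-coloring of the pencils in which the two pencils of each terminal outside $T_0$ have different colors. Let $\theta(H)$ be the least size of such a set. Bistable graphs have $\theta=0$, and $\theta(K_2+K_r)=2$ for $r\ge3$.

COROLLARY 4.5. *Let $H$ be tame and $(G,T)$ inner Eulerian. If $\theta(H)=0$, then $\mu=\mu^*$. Otherwise $\mu>\mu^*-\theta(H)$.*

*Proof.* In an optimal fractional packing of admissible paths, let $m(t)$ be the total coefficient of the paths ending at $t$. As in Theorem 3.1, $m$ satisfies (3.1). So $x:=(m+d)/2$ satisfies (4.1) and $0\le x\le d$. Rounding $x$ down on a smallest set $T_0$ preserves these inequalities.

Let $I$ consist of the edge columns and $x(t)$ pairs at each $t\in T_0$. Discard the other pairs at $T_0$. Give weight 1 to the columns of $I$, and weight $x(t)/d(t)$ to each column in a pair at $t\notin T_0$.

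By the proof of Lemma 4.3, (4.2) holds when each $\dim X_j$ on the left is multiplied by the weight of its block. All weights are at most 1. Hence Theorem 4.1 shows that the total weight of the columns in any set of blocks is at most their rank. In particular, $I$ is independent.

Contract $I$. Each remaining pair has one column of each color, so the two colors define two matroids on these pairs. Our weights lie in both matroid polytopes. By Edmonds' intersection theorem [1], there is a common independent set of at least $x(T-T_0)$ pairs. Since $B$ is block-diagonal, these pairs are independent together with $I$. Theorem 4.4 gives $\mu\ge x(T)-\frac12\sum_td(t)$. Before rounding, the right side was $\mu^*$, and rounding lost less than one for each terminal of $T_0$. □

*Remark.* For bistable $H$, all potentials are cuts. Corollary 4.5 then gives the integrality assertion of the Karzanov–Lomonosov theorem, by an intersection argument of the kind used in [3].

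## 5. Algorithmic aspects

All edges have unit capacity, and parallel edges are listed separately in the input.

THEOREM 5.1. *Let the input be a tame demand graph $H$ and an inner Eulerian pair $(G,T)$.*

(a) *A randomized polynomial-time algorithm returns edge-disjoint admissible paths whose number is $\mu(G,H)$ with probability at least $1/2$.*

(b) *If $\theta(H)$ is bounded by a constant, a maximum family can be found in deterministic polynomial time. This applies to each fixed tame $H$, and to $K_2+K_r$ with $r$ part of the input.*

*Proof.* By (K), two terminals that lie together in two maximal stable sets are twins. Hence every maximal stable set is the only one containing some set of at most two terminals. Greedy extension of these small sets therefore finds $\mathcal A$, and $B$ can be built in polynomial time.

Next, a light vector $m$ with $|m(t)|\le d(t)$ can be turned into at least $m(T)/2$ admissible paths in polynomial time. Build $G^+$ and reduce its inner degrees as in Theorem 2.4. At each inner node of degree four, use linear programming to select a pairing that preserves $W$. We proved that one exists. When no inner nodes remain, undo the reductions and extract the paths as in Theorem 3.1. It remains to find a largest matching in $\mathcal L$.

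For (a), fix such a matching. Its columns and the edge columns have a nonzero minor of full column size. The degree of this minor is at most the number $n$ of rows of $B$. Substitute independent random elements of $\{0,\dots,2n\}$ for the indeterminates. With probability at least $1/2$, the minor remains nonzero.

If the edge columns become dependent, return the empty family. Otherwise contract them and run Lovász's polynomial-time algorithm for linear matroid matching [16, Chapter 11]. Substitution cannot create independence, so the result always gives a light vector.

For (b), find $T_0$ by enumeration and try all values $0\le x(t)\le d(t)$ on $T_0$. For each choice that makes $I$ independent, what remains is the matroid intersection problem in the proof of Corollary 4.5. Its independence tests are rank computations for matrices of the type in Theorem 4.1. These take deterministic polynomial time by the algorithm of Hirai and Iwamasa [6]. □

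## 6. Hard demand graphs

We now show that, unless P = NP, no polynomial-time algorithm covers all demand graphs satisfying (K). Vygen [20] proved that the Eulerian edge-disjoint paths problem is NP-complete for three commodities. Our construction shows that one of the three demands can be taken equal to one. It combines paths with forbidden pairs [4] with the sum-and-difference description of two-commodity flows [17].

THEOREM 6.1. *Let $H$ be a fixed demand graph in which some six nodes induce a subgraph with exactly one perfect matching. Deciding whether $\mu(G,H)\ge h$, for a given Eulerian graph $G$ and integer $h$, is NP-complete.*

*Proof.* Membership in NP is clear. We reduce from the following problem. Given an acyclic digraph $D_0$, distinct nodes $x,y$, and disjoint pairs of arcs, is there a directed path from $x$ to $y$ that uses at most one arc of each pair?

This problem encodes satisfiability. Take nodes $x=p_0,\dots,p_n=y$. For each literal in the $i$th clause, take a separate, sufficiently long directed path from $p_{i-1}$ to $p_i$. For each two complementary occurrences, pair one previously unpaired arc from each of their paths.

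*The construction.* Call the nodes of $D_0$ *old*, and let $d_0$ denote total degree in $D_0$. Subdivide each paired arc by a new node, its *gate*. For each pair of gates $u,u'$, add a node $z$ and arcs $zu,zu'$. Finally add a node $r$ with $d_0(v)$ parallel arcs to each old node $v$. The resulting digraph $D$ is acyclic. Let $G_0$ be its underlying graph.

The *excess* of a node in an orientation is its outdegree minus its indegree. Let $b_1$ be the excess vector of $D$, decreased by one at $x$ and increased by one at $y$. Let $b_2$ be $1$ at $x$ and at every gate, $-1$ at $y$, minus the number of gates at $r$, and zero elsewhere. Both vectors sum to zero. Both have the parity of the degree in $G_0$ at every node other than $x$ and $y$, and the opposite parity at these two.

CLAIM 4. *Let $P$ be a path from $x$ to $y$ in $G_0$. The graph $G_0-E(P)$ has an orientation with excess $b_1$ and an orientation with excess $b_2$ if and only if $P$ is directed in $D$ and contains at most one gate of each pair.*

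*Proof.* Suppose both orientations exist. Add $P$, directed from $x$ to $y$, to the first. The result has the same excess as $D$. The arcs of $D$ that it reverses therefore form a union of directed circuits, so there are none. Thus $P$ is directed in $D$, and it avoids $r$ and the nodes $z$.

If $P$ contained both gates $u,u'$ of a pair, the second orientation would have to direct both $uz$ and $u'z$ towards $z$. This contradicts $b_2(z)=0$.

Conversely, let $P$ be as stated. Then $D-E(P)$ has excess $b_1$. To obtain $b_2$, name the gates of each pair so that $u'$ is not on $P$. Orient $u\to z\to u'$, and direct the other two edges at $u'$ away from it. If $u$ is not on $P$, let one of its other two edges enter it and one leave it. Orient the remaining edges not incident with $r$ arbitrarily. The gates and the nodes $z$ now have the correct excess.

At an old node $v$, the number of edges oriented so far is at most $d_0(v)-|b_2(v)|$ and has the same parity as that number. So the $d_0(v)$ edges between $v$ and $r$ can be oriented to produce excess $b_2(v)$. The excess at $r$ is then correct, since excesses sum to zero. □

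Let $H_0$ be the six-node subgraph of $H$, with perfect matching $s_1t_1,s_2t_2,s_3t_3$. By Kotzig's theorem (see [16]), a unique perfect matching contains a bridge. We may assume that $s_3t_3$ is a bridge of $H_0$.

Put $a_1:=(b_1+b_2)/2$ and $a_2:=(b_1-b_2)/2$. These are integer vectors with sum zero. Form $G$ by adding the terminals to $G_0$ as new nodes, with the following edges.

- For $i=1,2$, join each node $v$ of $G_0$ by $|a_i(v)|$ edges to $s_i$ if $a_i(v)>0$, and to $t_i$ if $a_i(v)<0$.
- Join $s_3$ to $x$ and $t_3$ to $y$ by single edges.

The pair $(G,T)$ is inner Eulerian. Write $k_i:=d(s_i)=d(t_i)$, so that $k_3=1$, and let $h:=k_1+k_2+1$.

CLAIM 5. *A family of $h$ edge-disjoint admissible paths consists of $k_i$ paths from $s_i$ to $t_i$, for $i=1,2,3$.*

*Proof.* There are $2h$ edges at the terminals, and none joins two terminals. So each of them is an end edge of a path, and each terminal $t$ is the end of exactly $d(t)$ paths.

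The component of $H_0-s_3t_3$ containing $s_3$ consists of $s_3$ and some of the pairs $\{s_1,t_1\}$, $\{s_2,t_2\}$. It therefore contains an odd number of path ends. Hence one path joins $s_3$ to $t_3$.

Let $n(uv)$ count the other paths with ends $u,v$. Since $d(s_i)=d(t_i)$,
$$n(s_1s_2)+n(s_1t_2)=n(t_1s_2)+n(t_1t_2),$$
$$n(s_1s_2)+n(t_1s_2)=n(s_1t_2)+n(t_1t_2).$$
Thus $n(s_1s_2)=n(t_1t_2)$ and $n(s_1t_2)=n(t_1s_2)$. If either value were positive, $H_0$ would have a second perfect matching. □

Suppose that $h$ admissible paths exist. Let $P$ be the part in $G_0$ of the path from $s_3$ to $t_3$. Direct the other paths from $s_i$ to $t_i$. The unused edges have even degree everywhere, so they can be directed along circuits. This orients $G_0-E(P)$ with excess $a_1+a_2=b_1$. Reversing the paths from $s_2$ to $t_2$ gives excess $a_1-a_2=b_2$. By Claim 4, the forbidden-pairs instance has a solution.

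Conversely, a solution gives a path $P$ and two orientations as in Claim 4. The edges on which the orientations agree have excess $a_1$. The other edges, directed as in the first orientation, have excess $a_2$. Flow decomposition in these two disjoint edge sets gives $k_1$ paths from $s_1$ to $t_1$ and $k_2$ paths from $s_2$ to $t_2$. Together with $P$, extended to $s_3$ and $t_3$, they form $h$ edge-disjoint admissible paths.

Finally, add a supply edge $s_it_i$ whenever $k_i$ is odd. This makes $G$ Eulerian. Each added edge raises $\mu$ by exactly one, so we raise $h$ accordingly. □

COROLLARY 6.2. *The decision version of the maximization problem is NP-complete in each of the following cases.*

(a) *$G$ is Eulerian, and $H$ consists of two disjoint triangles joined by one edge. This $H$ satisfies* (K).

(b) *$H$ consists of two disjoint edges, and exactly two inner nodes of $G$ have odd degree.*

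*Proof.* The graph in (a) has exactly one perfect matching. Its maximal stable sets are the edges of its complement, which is $K_{3,3}$ minus an edge. Three pairwise intersecting edges of a bipartite graph share a node, so (K) holds.

For (b), take the graph constructed above before the last step, and keep only the terminals $s_1,t_1,s_2,t_2$. Then $x$ and $y$ are its only odd inner nodes. Any $k_1+k_2$ admissible paths use all edges at the terminals, so the unused edges contain a path from $x$ to $y$. The same equivalence therefore applies. □

*Remark.* Part (b) sharpens the two-commodity hardness theorem of Even, Itai, and Shamir [2]. It shows that even in the bistable case, the Eulerian hypothesis cannot be dropped at just two inner nodes without losing polynomial solvability, unless P = NP.

Theorems 5.1 and 6.1 do not classify all demand graphs. For example, neither applies to two disjoint triangles.

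## REFERENCES

[1] J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, in Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 69–87.

[2] S. Even, A. Itai, and A. Shamir, *On the complexity of timetable and multicommodity flow problems*, SIAM J. Comput., 5 (1976), pp. 691–703.

[3] A. Frank, A. V. Karzanov, and A. Sebő, *On integer multiflow maximization*, SIAM J. Discrete Math., 10 (1997), pp. 158–170.

[4] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil, *On two problems in the generation of program test paths*, IEEE Trans. Software Engrg., 2 (1976), pp. 227–231.

[5] H. Hirai, *The maximum multiflow problems with bounded fractionality*, Math. Oper. Res., 39 (2014), pp. 60–104.

[6] H. Hirai and Y. Iwamasa, *A combinatorial algorithm for computing the rank of a generic partitioned matrix with $2\times2$ submatrices*, Math. Program., 195 (2022), pp. 1–37.

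[7] H. Ilani, E. Korach, and M. Lomonosov, *On extremal multiflows*, J. Combin. Theory Ser. B, 79 (2000), pp. 183–210.

[8] S. Iwata and K. Murota, *A minimax theorem and a Dulmage–Mendelsohn type decomposition for a class of generic partitioned matrices*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 719–734.

[9] A. V. Karzanov, *Polyhedra related to undirected multicommodity flows*, Linear Algebra Appl., 114/115 (1989), pp. 293–328.

[10] A. V. Karzanov, *Minimum 0-extensions of graph metrics*, European J. Combin., 19 (1998), pp. 71–101.

[11] A. V. Karzanov and M. V. Lomonosov, *Systems of flows in undirected networks*, in Mathematical Programming, O. I. Larichev, ed., Institute for System Studies, Moscow, 1978, pp. 59–66 (in Russian).

[12] A. V. Karzanov and Y. Manoussakis, *Minimum $(2,r)$-metrics and integer multiflows*, European J. Combin., 17 (1996), pp. 223–232.

[13] M. Lomonosov, *On return path packing*, European J. Combin., 25 (2004), pp. 35–53.

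[14] S. Liu, Z. Li, and B. Li, *A transcript inequality and a contraction bound for undirected multiple-unicast networks*, arXiv:2612.30597, 2026.

[15] L. Lovász, *Selecting independent lines from a family of lines in a space*, Acta Sci. Math. (Szeged), 42 (1980), pp. 121–131.

[16] L. Lovász and M. D. Plummer, *Matching Theory*, North-Holland, Amsterdam, 1986.

[17] M. Sakarovitch, *Two commodity network flows and linear programming*, Math. Programming, 4 (1973), pp. 1–20.

[18] N. Vanetik, *On fractionality of the path packing problem*, arXiv:0809.3565, 2008.

[19] N. Vanetik, *Good characterization for path packing in a subclass of Karzanov networks*, arXiv:0912.1452, 2009.

[20] J. Vygen, *NP-completeness of some edge-disjoint paths problems*, Discrete Appl. Math., 61 (1995), pp. 83–90.
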